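# Attention Replay: Unbiased Few-Pass Trajectory Likelihoods for Smooth Bidirectional Diffusion Language Models near the Rollout Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient training of a masked diffusion language model needs the likelihood of each $T$-step sampling trajectory under updated weights. For bidirectional models, existing estimators spend $T$ passes, accept a bias, or subsample $N$ steps at a variance factor of $T/N$. We show that this trade-off can be avoided by recording a few random attention paths during the rollout.

For transformers with analytic blocks, such as LLaDA's, we obtain positive, exactly unbiased estimates of all token likelihood ratios, and unbiased estimates of their gradients. For any $k$, the expected cost is $O(k)$ passes and the per-token variance is $O(K^2/k)$, provided the new weights lie within $1/(64K)$ of the rollout weights. The sensitivity constant $K$ can be exponential in depth, but does not depend on $T$, the length $L$, or the decoding order.

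For larger updates, at constant depth and polylogarithmic width and weight norms, a second unbiased estimator reaches any constant per-token accuracy in $L^{o(1)}$ passes whenever attention scores and token log-probabilities have moved by $o(\log L)$.

Two lower bounds hold in a general class of attention networks. Unbiased black-box score estimators cannot beat the factor $T/N$. Under the Strong Exponential Time Hypothesis, the condition $o(\log L)$ is sharp, and the radius $1/K$ is optimal up to a logarithmic factor.

## 1 Introduction

Masked diffusion language models (DLMs; Sahoo et al., 2024) such as LLaDA (Nie et al., 2025) write a response of $L$ tokens by filling masked positions over $T$ steps. Reinforcement learning (RL) improves their reasoning, but it needs the likelihood of a sampled trajectory under the weights being trained. With bidirectional attention, each revealed token changes every hidden state. Direct evaluation therefore takes $T$ passes per weight update.

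Wang et al. (2025) put this cost at the center of their d2 framework and gave two remedies. d2-AnyOrder is exact in one pass, but it needs attention that is causal in the decoding order, which LLaDA does not support. d2-StepMerge applies to any model and uses $N$ passes, but it is biased. Subsampling $N$ steps (Zhan, 2025) removes the bias and multiplies the variance of the score by $T/N$. This leaves open whether a standard bidirectional model has an estimator that is cheap, unbiased and of low variance at once.

We show that it does, near the rollout policy. All of these methods discard the attention weights computed during the rollout. Each attention row is a probability distribution, so the effect of a weight update on one prediction is a nested expectation over attention paths. Our approach, *attention replay*, samples these paths during the rollout and later evaluates the update only along them.

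Our contributions are as follows.

(1) **Replay-Tree** gives unbiased ratios and gradients in a constant expected number of passes, for analytic blocks of any depth and updates of size at most $1/(64K)$ (Theorem 4.1). Its output is an exact likelihood ratio on an enlarged trajectory space. At the rollout weights, with a trainable output bias, it replaces the variance factor $T/N$ by $1+4K^2/k$ (Corollary 4.2).

(2) **Replay-Multilevel** is unbiased for updates of any size. For smooth blocks, its variance is controlled by how far the attention scores and log-probabilities have drifted (Theorem 4.3).

(3) We prove that black-box estimators cannot match these guarantees (Theorem 4.4). Under the Strong Exponential Time Hypothesis (SETH), the restrictions on update size and drift are necessary in our network class (Theorem 4.5).

## 2 Background

### 2.1 Masked Diffusion Language Models

A state is a prompt followed by $L$ partially masked positions. At each step, a reveal rule selects some masked positions, and their tokens are then drawn independently from the network's predictions. The rule may be random and may use the rollout model's confidences. As in the d2 objective, we hold it fixed when the weights vary.

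For a trajectory $\tau$ sampled with weights $\theta_{\rm old}$, let $y_i$ be the state from which token $x^i$ was drawn. Define

$$p_i=\pi_{\rm old}(x^i\mid y_i),\qquad \rho_i(\theta)=\frac{\pi_\theta(x^i\mid y_i)}{p_i},\qquad\text{so that}\qquad \frac{\pi_\theta(\tau)}{\pi_{\rm old}(\tau)}=\prod_{i=1}^L\rho_i(\theta).\tag{1}$$

### 2.2 Reinforcement Learning with Trajectory Likelihoods

For a reward $R$, let $\mathcal J(\theta)=\mathbb E_{\pi_\theta}R(\tau)$. Then $\nabla\mathcal J(\theta_{\rm old})=\mathbb E[RG]$, where $G=\sum_i\nabla\rho_i(\theta_{\rm old})$ is the *score*. The d2 objective reuses each trajectory for several updates, so it also needs $\rho_i(\theta)$ and $\nabla\rho_i(\theta)$ at $\theta\ne\theta_{\rm old}$.

The contributions of different steps to $G$ are martingale differences. Hence keeping $N$ uniformly chosen steps and rescaling gives second moment exactly $(T/N)\,\mathbb E|G|^2$. Throughout, $|\cdot|$ is the Euclidean norm.

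### 2.3 Transformers and the Cost of a Pass

We consider networks with $D$ layers and at most $H$ heads per layer:

$$h_i^\ell=h_i^{\ell-1}+\sum_{c}\sum_j \operatorname{softmax}_j(f^c_{ij})\,v^c_{ij}.\tag{2}$$

Here $c$ ranges over the heads of layer $\ell$, and $j$ over a fixed nonempty set depending on $i$ and $c$. The attention score $f^c_{ij}$ and value $v^c_{ij}$ are continuously differentiable functions of $(h_i^{\ell-1},h_j^{\ell-1},\theta)$. An MLP is a head that attends only to $j=i$. A softmax readout gives the log-probability $g_x(h_i^D,\theta)$ of token $x$ at position $i$.

An update $\Delta=\theta-\theta_{\rm old}$ is measured in any norm with $\|\Delta\|\le|\Delta|$. The embedding $h_i^0$ is affine in $\theta$ and moves by at most $\|\Delta\|$.

A *pass* is the arithmetic cost of evaluating (2) on one state. Evaluating a head on one pair of tokens, or one attention row from cached keys, costs an $O(1/L)$ fraction of that layer's work. The same holds for the readout at one position.

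Forward-mode differentiation replaces each elementary operation by at most four, so a mixed directional derivative of order $m$ costs $O(4^m)$ evaluations. Reverse mode adds a constant factor (Griewank and Walther, 2008). We count all work beyond the rollout itself, including the work of recording.

## 3 Method

### 3.1 Expanding around the Rollout

Fix a visited state and a head, and drop the head index. Let $a_{ij}$ and $o_i$ be the attention weights and head output under $\theta_{\rm old}$.

For a perturbation $z=(\xi,\xi',\Delta)$, put $\|z\|=(|\xi|+|\xi'|+\|\Delta\|)/3$. Write $f_{ij}(z)$ and $v_{ij}(z)$ for the score and value at $(h_i+\xi,\,h_j+\xi',\,\theta_{\rm old}+\Delta)$, where $h_i,h_j$ are the rollout's hidden states. Define

$$\beta_{ij}(z)=e^{f_{ij}(z)-f_{ij}(0)}-1,\qquad \alpha_{ij}(z)=(1+\beta_{ij}(z))(v_{ij}(z)-o_i)-(v_{ij}(0)-o_i),$$

$$\psi_i(z)=p_i^{-1}\exp g_{x^i}(h_i^D+\xi,\theta_{\rm old}+\Delta)-1 .$$

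All three maps vanish at $z=0$.

Let $\delta_i^\ell$ be the true change in $h_i^\ell$ caused by $\Delta$, and let $z_j=(\delta_i^{\ell-1},\delta_j^{\ell-1},\Delta)$. Since $\sum_j a_{ij}(v_{ij}(0)-o_i)=0$, the head output changes by exactly

$$\frac{\bar\alpha}{1+\bar\beta},\qquad \bar\alpha=\sum_j a_{ij}\alpha_{ij}(z_j),\qquad \bar\beta=\sum_j a_{ij}\beta_{ij}(z_j).\tag{3}$$

Write $\varphi^{[m]}$ for the $m$-th derivative of a map $\varphi$ at $0$, divided by $m!$. Call $\varphi$ *$(\lambda,\kappa)$-tame* if each multilinear map $\varphi^{[m]}$ has norm at most $\lambda\kappa^{m-1}$, and $\varphi(z)=\sum_{m\ge1}\varphi^{[m]}(z,\dots,z)$ for $\|z\|<1/\kappa$.

**Assumption 3.1 (Analytic blocks).** There are known constants $\kappa\ge1$ and $\lambda_c>0$ such that, at every state the sampler can visit:

- each $\alpha^c_{ij}$ is $(\lambda_c,\kappa)$-tame;
- each $\beta^c_{ij}$ is $(\kappa,\kappa)$-tame;
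- each $\psi_i$ is $((1-p_i)\kappa,\kappa)$-tame.

Let $\lambda_\ell$ be the sum of $\lambda_c$ over the heads of layer $\ell$. The sensitivity constant is

$$K=\kappa\prod_{\ell=1}^D(1+\lambda_\ell).$$

For large updates we use a different condition.

**Assumption 3.2 (Smooth blocks and bounded drift at $\theta$).** There are known $\Gamma\ge2$ and $S\ge0$ with two properties.

- *Smoothness.* For all hidden states, $|v^c_{ij}|\le\Gamma$. The first derivatives of $f^c_{ij}$, $v^c_{ij}$ and $g_x$, in the hidden states and weights, have operator norm at most $\Gamma$ and are $\Gamma$-Lipschitz in the hidden states.
- *Drift.* At every visited state, running the network with $\theta$ instead of $\theta_{\rm old}$ changes each attention score by at most $S$. Also $|\log\rho_i(\theta)|\le S$.

**Proposition 3.3.** *Consider a pre-norm transformer with RMSNorm (stabilizer $\epsilon_0>0$), rotary dot-product attention, SwiGLU MLPs and a linear readout. Let $\|\theta\|$ be the largest norm of a weight tensor. Here we use the maximum row norm for the embedding table, unembedding table and output bias, and the operator norm otherwise. Let $B\ge2$ bound the widths, $H$, $1/\epsilon_0$, $\|\theta_{\rm old}\|$ and $\|\theta\|$. Then Assumption 3.1 and the smoothness part of Assumption 3.2 hold with $\kappa,\lambda_\ell,\Gamma\le B^{O(1)}$.*

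Thus $K\le B^{O(D)}$, whatever the length, prompt or decoding order. The dependence on $B$ is polynomial. Polylogarithmic $B$ already allows scores above $\log L$, and hence attention concentrated on single tokens.

### 3.2 Replay-Tree Estimator

Expanding (3) in powers of $\bar\beta$, and then in Taylor series, writes each $\delta_i^\ell$ as a sum of multilinear expressions in the previous layer's changes. We sample one term and fill its arguments with independent recursive estimates. Multilinearity keeps the result unbiased.

The sampling probabilities use the scales

$$b_0=r=\frac1{32K},\qquad \eta_\ell=2\kappa b_{\ell-1},\qquad b_\ell=b_{\ell-1}\Big(1+\frac{\lambda_\ell}{1-\eta_\ell}\Big),\qquad \zeta=\kappa b_D.$$

**Algorithm 1.** Each routine returns a random polynomial in $\Delta$. Every call uses fresh randomness.

$\mathrm{Slot}(\ell,i,j)$: choose uniformly among $(3\,\mathrm{Tree}(\ell,i),0,0)$, $(0,3\,\mathrm{Tree}(\ell,j),0)$ and $(0,0,3\Delta/b_\ell)$, and evaluate only the chosen one.

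$\mathrm{Tree}(\ell,i)$:

1. If $\ell=0$, return $\delta_i^0/r$, which is linear in $\Delta$.
2. With probability $b_{\ell-1}/b_\ell$, return $\mathrm{Tree}(\ell-1,i)$.
3. Otherwise draw a head $c$ with probability $\lambda_c/\lambda_\ell$, and an order $m\ge1$ with probability $(1-\eta_\ell)\eta_\ell^{m-1}$.
4. Draw uniformly one of the $2^{m-1}$ compositions $m=m_0+\dots+m_s$ into positive parts. Draw keys $j_0,\dots,j_s$ independently from the row $a^c_{i\cdot}$.
5. Return the following product, filling each argument of factor $u$ with its own call to $\mathrm{Slot}(\ell-1,i,j_u)$:
$$\frac{(-1)^s}{\lambda_c\kappa^{m-1}}\;\alpha_{ij_0}^{c\,[m_0]}(\cdots)\prod_{u=1}^s\beta_{ij_u}^{c\,[m_u]}(\cdots).$$

$\mathrm{Root}(i)$: draw $m\ge1$ with probability $(1-\zeta)\zeta^{m-1}$. Return $\psi_i^{[m]}(\cdots)/((1-p_i)\kappa^m)$, filling each argument with its own call to $\mathrm{Slot}(D,i,i)$.

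Given $k$ independent outputs $P_{i,1},\dots,P_{i,k}$ of $\mathrm{Root}(i)$ at state $y_i$, the estimate is

$$\hat\rho_i(\theta)=1+(1-p_i)\frac{\zeta}{1-\zeta}\cdot\frac1k\sum_{u=1}^kP_{i,u}(\theta-\theta_{\rm old}).\tag{4}$$

**Recording and replay.** No random choice depends on $\Delta$. We draw the trees during the rollout, while the current step's activations are in memory, and keep only the activations they touch. Later, all $kL$ trees are evaluated together in one sweep through the layers.

**Why do the trees stay small?** Only nonlinear terms create extra branches, and their probability is proportional to the scale $b_{\ell-1}$. The expected number of extra branches at a layer is therefore $O(\kappa(b_\ell-b_{\ell-1}))$. These increments telescope, so the expected width is bounded at every depth.

### 3.3 Replay-Multilevel Estimator

After a large update, the Taylor series may diverge. The old attention rows remain useful importance sampling proposals as long as the scores have not drifted too far.

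Replay-Multilevel estimates each hidden state by multilevel Monte Carlo with these proposals, layer by layer. It removes the remaining bias with a randomized telescoping sum. The last level of that sum is an exact pass, run with probability $O(1/L)$ per token. Appendix A.3 gives the full construction.

## 4 Theoretical Analysis

### 4.1 Guarantees

In Theorems 4.1 and 4.3, expectations are over the record, conditional on $\tau$. The weights $\theta$ may depend on $\tau$ but not on the record, so successive updates use independent records.

**Theorem 4.1 (Constant-pass estimation).** *Under Assumption 3.1, recording the trees and evaluating all $\hat\rho_i$, together with the gradient of any weighted sum of them, costs $O(k)$ passes in expectation. The implied constant is absolute. The $\hat\rho_i$ are independent, and for $\|\Delta\|\le1/(64K)$:*

1. $\mathbb E\hat\rho_i(\theta)=\rho_i(\theta)$ *and* $\mathbb E\nabla\hat\rho_i(\theta)=\nabla\rho_i(\theta)$.
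2. $|\hat\rho_i(\theta)-1|\le2K(1-p_i)\|\Delta\|\le1/32$ *almost surely.*
3. $\operatorname{Var}\hat\rho_i(\theta)\le4K^2(1-p_i)^2\|\Delta\|^2/k$ *and* $\mathbb E|\nabla\hat\rho_i-\nabla\rho_i|^2\le4K^2(1-p_i)^2/k$.

Let $Q(\omega\mid\tau)$ be the law of the record $\omega$, and put $I_\tau=\sum_i(1-p_i)^2\le L$.

**Corollary 4.2 (Exact likelihood and policy gradient).** *Under Assumption 3.1 and for $\|\Delta\|\le1/(64K)$,*

$$\hat\pi_\theta(\tau,\omega)=\pi_{\rm old}(\tau)\,Q(\omega\mid\tau)\prod_i\hat\rho_i(\theta)$$

*is a probability distribution whose $\tau$-marginal is exactly $\pi_\theta$. Given $\tau$, the relative variance of $\prod_i\hat\rho_i$ is at most $\exp(5K^2\|\Delta\|^2I_\tau/k)-1$.*

*The estimate $\hat G=\sum_i\nabla\hat\rho_i(\theta_{\rm old})$ satisfies $\mathbb E[\hat G\mid\tau]=G$ and $\mathbb E[|\hat G-G|^2\mid\tau]\le4K^2I_\tau/k$. If the trainable weights include a bias on the final logits, then*

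$$\mathbb E|\hat G|^2\le\Big(1+\frac{4K^2}{k}\Big)\mathbb E|G|^2.$$

Locally, a bidirectional model therefore has the property that any-order decoding was introduced to provide. Once the record is counted as part of the trajectory, its likelihood ratio is computed exactly in $O(1)$ expected passes. The law of the generated text is unchanged, and $\mathcal J(\theta)=\mathbb E[R\prod_i\hat\rho_i(\theta)]$.

**Theorem 4.3 (Large updates).** *Let $L\ge4$. Replay-Multilevel returns estimates of the pairs $(\rho_i(\theta),\nabla\rho_i(\theta))$ that are independent across $i$ and unbiased for every $\theta$. Its expected cost is $k(H\log L)^{O(D)}$ passes. If Assumption 3.2 holds at $\theta$, each pair has mean squared error at most*

$$(\Gamma He^{S}\log L)^{O(D)}/k.$$

For constant $D$, $\Gamma H=L^{o(1)}$ and $S=o(\log L)$, any constant per-token accuracy thus costs $L^{o(1)}$ passes. Taking medians of $O(\log L)$ runs makes all $L$ ratios accurate simultaneously with high probability.

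### 4.2 Lower Bounds

An *$N$-call black-box estimator* sees $\tau$ and the rollout's output probabilities. It then makes at most $N$ adaptive calls. Each call returns the network's outputs at all positions, and their derivatives in $\theta$, for a state and trainable weights of its choice. This model includes d2-StepMerge, ELBO estimators and step subsampling.

**Theorem 4.4 (Black-box estimators).** *For every $L\ge2$ there is a family of two-layer networks of the form (2), decoded left to right with $T=L$, that satisfy Assumption 3.1 with $K=O(1)$ and have $I_\tau=\mathbb E|G|^2$. For every $N$-call black-box estimator $\tilde G$ with $1\le N\le T$:*

1. *Some member has* $\mathbb E|\tilde G-G|^2\ge(1-N/T)\,\mathbb E|G|^2$.
2. *If $\mathbb E[\tilde G\mid\tau]=G$ on every member, then some member has* $\mathbb E|\tilde G|^2\ge(T/N)\,\mathbb E|G|^2$.

Uniform step subsampling is therefore minimax optimal among unbiased black-box score estimators. On this family, a variance factor of $2$ takes $T/2$ calls, while Replay-Tree achieves it in $O(1)$ passes.

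**Theorem 4.5 (Proximity is necessary).** *Assume randomized SETH and fix an integer $q\ge1$. For $L$ ranging over $q$-th powers, there are networks of the form (2), with $H=1$, depth $q+3$ and width $O(\log^2L)$, decoded left to right with $T=L$, and sets $\Theta_L$ of updated weights, such that:*

1. *Assumption 3.1 holds with $K=O(1)$, and $\|\Delta\|=O(\log L)$ on $\Theta_L$.*
2. *Assumption 3.2 holds on $\Theta_L$ with $\Gamma=\operatorname{polylog}L$ and $S=(2/q)\log L+3$.*
3. *For no $\epsilon>0$ can an algorithm, given $\theta\in\Theta_L$, output all $\rho_i(\theta)$ within $0.1$ with probability $2/3$ in time $O(L^{2+1/q-\epsilon})$. This holds even after polynomial-time preprocessing of $\theta_{\rm old}$ and $\tau$.*

*With $D_0\le\log L$ extra layers, item 3 holds for updates of size $O(2^{-D_0}\log L)$, while $\kappa$ and all $\lambda_\ell$ remain $O(1)$.*

A pass here costs at most $L^2\operatorname{polylog}L$, so item 3 demands $L^{1/q-o(1)}$ passes. There are three consequences.

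- For any fixed $\delta>0$, a drift of $\delta\log L$ can force polynomially many passes at constant depth.
- Enlarging the radius in Theorem 4.1 by a factor $O(\log L)$ can force $T^{1-o(1)}$ passes (take $q=1$).
- In the worst case, the radius must shrink exponentially with depth.

## 5 Related Work, Discussion, and Conclusion

**RL for DLMs.** diffu-GRPO (Zhao et al., 2025) scores all tokens from one masked input. d2-StepMerge (Wang et al., 2025) uses $N$ inputs, with a stated likelihood error bound of $L\log(T/N+1)+L\epsilon_{\rm block}$. Zhan (2025) and Zhang et al. (2026) obtain unbiased objectives by sampling steps. Kunde et al. (2026) select steps by entropy, and Ayed et al. (2026) interpolate between trajectory and ELBO objectives. DUEL (Turok et al., 2026) is exact under deterministic reveal rules and uses one pass per step. All of these evaluate the network on whole masked sequences, which is the access model of Theorem 4.4.

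**Sampling inside a network.** The closest work is randomized automatic differentiation (Oktay et al., 2021) and SUS backprop (Pankov and Harik, 2025). They sample computational paths or attention edges to obtain unbiased gradients at the weights of an exact forward pass. The degree-one part of Replay-Tree is an estimator of this kind. We add unbiased values and gradients at *new* weights, positivity, and a trajectory-level variance bound. Neighbor sampling with stale activations appears in graph networks (Chen et al., 2018), where nonlinearities make it biased once the weights move.

**Unbiased Monte Carlo.** Random series expansions underlie Bernoulli factories (Nacu and Peres, 2005) and branching representations of PDEs (Henry-Labordère et al., 2019). The enlarged space in Corollary 4.2 is the pseudo-marginal construction (Andrieu and Roberts, 2009). Replay-Multilevel combines multilevel Monte Carlo (Giles, 2008) with randomized debiasing (Rhee and Glynn, 2015). Syed and Wang (2023) apply such ideas to general repeatedly nested expectations, at a cost per sample exponential in the nesting depth. A Replay-Tree sample has expected cost linear in depth.

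**Hardness of attention.** Alman and Song (2023) found a SETH threshold in the magnitude of attention entries. Saha et al. (2026) study hardness across heads and layers. Theorem 4.5 uses the same style of reduction across denoising steps, and its threshold concerns the change in the scores since the rollout.

**Limitations and Future Work.** We report no experiments. The bound $K\le B^{O(D)}$ is far too large to certify a gain for current deep models at a few hundred tokens, and we have not shown that the factor $K^2$ in the variance is necessary. The rollout still costs $T$ passes, so the total saving is a constant factor for one update and grows with trajectory reuse. We do not differentiate through the reveal rule, a term studied by Raajesh et al. (2026). A reference policy far from $\theta_{\rm old}$ may need separate evaluation. Measuring the variance of sampled attention paths in trained DLMs is the natural next step.

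**Conclusion.** For transformers with analytic blocks, order-causal attention is not needed for cheap, unbiased trajectory likelihoods near the rollout policy. For smooth constant-depth networks, and under SETH, the worst-case cost changes from subpolynomially to polynomially many passes when the drift reaches order $\log L$.

## A Theoretical Results

### A.1 Proof of Theorem 4.1

We first control the scales $b_\ell$, then compute the mean of a tree, and finally bound its magnitude and cost. Write $\Lambda_\ell=\prod_{u\le\ell}(1+\lambda_u)$, so that $\kappa r=1/(32\Lambda_D)$.

**Lemma A.1 (Scales).** *For $1\le\ell\le D$,*

$$\eta_\ell\le\tfrac18,\qquad \sum_{u\le\ell}\lambda_u\eta_u\le\tfrac18,\qquad r\le b_\ell\le e^{1/7}r\Lambda_\ell.$$

*In particular, $\zeta\le1/27$ and $\zeta/((1-\zeta)r)\le2K$.*

*Proof.* The bounds on $b_\ell$ hold at $\ell=0$. Suppose they hold below $\ell$. Then for $u\le\ell$,

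$$\eta_u=2\kappa b_{u-1}\le\frac{\Lambda_{u-1}}{8\Lambda_D}\le\frac18.$$

Since $\lambda_u\Lambda_{u-1}=\Lambda_u-\Lambda_{u-1}$, telescoping gives $\sum_{u\le\ell}\lambda_u\eta_u\le1/8$. Finally,

$$1\le\frac{b_u}{b_{u-1}}=1+\lambda_u+\frac{\lambda_u\eta_u}{1-\eta_u}\le(1+\lambda_u)\exp\big(\tfrac87\lambda_u\eta_u\big).$$

Multiplying over $u\le\ell$ closes the induction. The last claims follow from $\zeta\le e^{1/7}rK=e^{1/7}/32$. ∎

Call a polynomial $P$ *normalized* if $P(\Delta)=M(\Delta,\dots,\Delta)$ for some $n\ge1$ and some $n$-linear map $M$ of norm at most $r^{-n}$.

**Lemma A.2 (Means).** *Every output of Algorithm 1 is normalized. For $\|\Delta\|\le r$,*

$$\mathbb E\,\mathrm{Tree}(\ell,i)=\frac{\delta_i^\ell}{b_\ell},\qquad \mathbb E\,\mathrm{Root}(i)=\frac{1-\zeta}{\zeta(1-p_i)}\,(\rho_i(\theta)-1).$$

*Proof.* The recursion terminates almost surely, because its depth and all sampled orders are finite.

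The base case is normalized by the assumption on embeddings. Slots are normalized by the definition of $\|z\|$ and because $b_\ell\ge r$. Step 5 and Root apply multilinear maps of norm at most $1$ to normalized polynomials, which preserves the property.

We prove the first identity by induction. It is immediate for $\ell=0$. Assume it at $\ell-1$, and write $b=b_{\ell-1}$. Then $\mathbb E\,\mathrm{Slot}(\ell-1,i,j)=z_j/b$. A normalized polynomial has norm at most $1$ when $\|\Delta\|\le r$, so $\|z_j\|\le b\le1/(16\kappa)$.

For a head $c$, let

$$\bar\alpha_m=\sum_ja_{ij}\alpha_{ij}^{[m]}(z_j,\dots,z_j),$$

and define $\bar\beta_m$ likewise. Tameness gives $\sum_m|\bar\alpha_m|<\infty$ and $\sum_m|\bar\beta_m|\le1/15$. Hence the following expansion converges absolutely:

$$\frac{\bar\alpha}{1+\bar\beta}=\sum_{s\ge0}\ \sum_{m_0,\dots,m_s\ge1}(-1)^s\,\bar\alpha_{m_0}\prod_{u=1}^s\bar\beta_{m_u}.\tag{5}$$

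Algorithm 1 selects head $c$ and a given composition of $m$ with probability

$$\frac{b\lambda_\ell}{(1-\eta_\ell)b_\ell}\cdot\frac{\lambda_c}{\lambda_\ell}\cdot(1-\eta_\ell)(2\kappa b)^{m-1}\cdot2^{1-m}=\frac{\lambda_c\kappa^{m-1}b^m}{b_\ell}.$$

The keys are independent, and the slots are independent given the keys. By multilinearity, the conditional mean of step 5 is the corresponding term of (5) divided by $\lambda_c\kappa^{m-1}b^m$.

Summing over heads and compositions gives $b_\ell^{-1}$ times the total change (3) in the head outputs. Step 2 contributes $\delta_i^{\ell-1}/b_\ell$. By (2), the sum is $\delta_i^\ell/b_\ell$.

For the root, let $z=(\delta_i^D,\delta_i^D,\Delta)$, which has norm at most $b_D<1/\kappa$. The same argument gives

$$\mathbb E\,\mathrm{Root}(i)=\sum_{m\ge1}(1-\zeta)\zeta^{m-1}\frac{\psi_i^{[m]}(z,\dots,z)}{(1-p_i)\zeta^m}=\frac{(1-\zeta)\,\psi_i(z)}{\zeta(1-p_i)},$$

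and $\psi_i(z)=\rho_i(\theta)-1$. ∎

**Bias and variance.** A normalized polynomial of degree $n$ satisfies

$$|P(\Delta)|\le(\|\Delta\|/r)^n,\qquad |\nabla P(\Delta)|\le n\|\Delta\|^{n-1}/r^n.$$

The second bound uses $\|\cdot\|\le|\cdot|$. For $\|\Delta\|\le r/2=1/(64K)$, the two bounds are at most $\|\Delta\|/r$ and $1/r$.

Lemma A.2 shows that (4) is unbiased. The gradients are bounded uniformly in $n$ on the ball of radius $3r/4$, so we may differentiate under the expectation. This proves item 1.

Item 2 follows from $\zeta/((1-\zeta)r)\le2K$. Item 3 follows because the mean of $k$ independent vectors, each of norm at most $C$, has variance at most $C^2/k$.

**Cost.** A call at layer $\ell$ reaches step 3 with probability at most $\lambda_\ell/(1-\eta_\ell)\le\frac87\lambda_\ell$. It then makes at most $m$ recursive calls, and $\mathbb Em-1\le\frac87\eta_\ell$. Its expected number of children is therefore at most $1+\frac{64}{49}\lambda_\ell\eta_\ell$.

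By Lemma A.1, the expected number of calls that one root makes at any given layer is at most

$$\frac1{1-\zeta}\exp\Big(\frac{64}{49}\cdot\frac18\Big)<\frac54.$$

A call of order $m$ needs one attention row and $O(4^m)$ evaluations of one head on a pair of tokens. Since $\eta_\ell\le1/8$,

$$\mathbb E4^m=\frac{4(1-\eta_\ell)}{1-4\eta_\ell}\le7.$$

The same bound holds at the root. Each tree thus costs an expected $O(1/L)$ fraction of every layer's work, and the $kL$ trees cost $O(k)$ passes. Reverse mode adds a constant factor. ∎

### A.2 Proof of Corollary 4.2

Given $\tau$, the $\hat\rho_i$ are positive, independent and unbiased. Summing $\hat\pi_\theta$ over $\omega$ therefore gives $\pi_{\rm old}(\tau)\prod_i\rho_i$, which is $\pi_\theta(\tau)$ by (1).

The relative variance of the product is $\prod_i(1+\operatorname{Var}\hat\rho_i/\rho_i^2)-1$. The stated bound follows from Theorem 4.1 and $\rho_i\ge31/32$. The conditional claims about $\hat G$ follow by summing independent errors.

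The component of $G$ belonging to the output bias is $\sum_i(\mathbf e_{x^i}-\pi_{\rm old}(\cdot\mid y_i))$, where $\mathbf e_x$ is the indicator vector of $x$. Listed in reveal order, its terms are martingale differences, and term $i$ has norm at least $1-p_i$. Hence $\mathbb E|G|^2\ge\mathbb EI_\tau$. The last claim now follows from $\mathbb E|\hat G|^2=\mathbb E|G|^2+\mathbb E|\hat G-G|^2$. ∎

### A.3 Proof of Theorem 4.3

Fix a visited state. Put $W=e^S$ and $M=\lceil\log_2L\rceil$, and measure cost in units of $1/L$ passes. In this subsection, $h_i^\ell$ denotes the hidden state under $\theta$.

**Step 1: nested expectations.** Under Assumption 3.2, we write every needed quantity as

$$Y=\mathbb E_\omega F_\omega(Y_{\omega,1},\dots,Y_{\omega,n}),\tag{6}$$

where the arguments belong to earlier stages and the law of $\omega$ depends only on the rollout. The map $F_\omega$ will be $A$-Lipschitz, and its variance at the true arguments will be at most $A^2$, for some $A\ge1$.

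Let $w_{ij}(h,h')=\exp(f_{ij}(h,h',\theta)-f_{ij}^{\rm old})$, with the exponent clipped to $[-S,S]$. Each layer has two stages:

$$(Z_i^c,O_i^c)=\mathbb E_{j\sim a^c_{i\cdot}}\big[w^c_{ij}\cdot(1,v^c_{ij})\big],\qquad h_i^\ell=h_i^{\ell-1}+\sum_cO_i^c/Z_i^c.$$

Whenever $Z$ or $O$ is used as an argument, we first project it onto $[1/W,W]$ or onto the ball of radius $\Gamma W$, respectively. None of these clippings changes a true value. The resulting $2D$ stages have $n\le H+1$ and $A\le(\Gamma HW)^{O(1)}$.

For gradients, let $J_i^\ell=dh_i^\ell/d\theta$, and let $\partial$ denote the derivative of a local map in all its arguments. Differentiating (2) gives

$$J_i^\ell=J_i^{\ell-1}+\sum_c\mathbb E_{j\sim a^c_{i\cdot}}\Big[\Phi^c_{ij}\cdot\big(J_i^{\ell-1};\,J_j^{\ell-1};\,\mathrm{Id}\big)\Big],\qquad \Phi_{ij}=\frac{w_{ij}}{Z_i}\Big(\partial v_{ij}+\big(v_{ij}-\tfrac{O_i}{Z_i}\big)\partial f_{ij}\Big).$$

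Recursively replace each expectation by one fresh key. By linearity, the result $\hat J_i^D$ has mean $J_i^D$ when the forward quantities $h,Z,O$ are exact.

The matrix $\hat J_i^D$ is a sum of at most $(1+3H)^D$ products. Each product has at most $D$ blocks of matrices $\Phi$, and possibly an embedding Jacobian of norm at most $1$. Each $\Phi$ is bounded and Lipschitz in the forward quantities, with constants $(\Gamma W)^{O(1)}$.

Write $\rho_i=\exp(g_{x^i}-\log p_i)$, again with a clipped exponent. Then

$$(\rho_i,\nabla\rho_i)=\mathbb E\Big[\rho_i\cdot\big(1,\ \partial g_{x^i}\cdot(\hat J_i^D;\mathrm{Id})\big)\Big]$$

is one more stage of the form (6), with $n\le(2H)^{O(D)}$ and $A\le(\Gamma HW)^{O(D)}$. At every stage, drawing $\omega$ and evaluating $F_\omega$ costs $O(n)$ units, using reverse mode at the last stage.

**Step 2: one multilevel stage.** Suppose each earlier quantity has, for $0\le m\le M$, a level-$m$ estimator with mean squared error at most $V2^{-m}$ and cost at most $C2^m$, where $V,C\ge1$. Embeddings are computed exactly and start the induction.

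Let $X_0$ be $F_\omega$ evaluated at level-$0$ estimates. For $s\ge1$, let $X_s$ be $F_\omega$ at level-$s$ estimates minus $F_\omega$ at level-$(s-1)$ estimates, with the same $\omega$. Define

$$\hat Y_m=\sum_{s=0}^m\big(\text{mean of }2^{m-s}\text{ copies of }X_s\big),$$

with all copies independent.

The expectations telescope, so the squared bias is at most $nA^2V2^{-m}$. The Lipschitz bound gives $\mathbb E|X_s|^2\le6nA^2V2^{-s}$ for $s\ge1$. Also $\operatorname{Var}X_0\le2A^2+2nA^2V$. Therefore

$$\mathbb E|\hat Y_m-Y|^2\le6(M+1)\,nA^2V\,2^{-m},$$

and $\hat Y_m$ costs $O((M+1)nC2^m)$. After all $2D+1$ stages,

$$V\le(\Gamma HW\log L)^{O(D)},\qquad C\le(H\log L)^{O(D)}.$$

**Step 3: removing the bias.** For $Y=(\rho_i,\nabla\rho_i)$, let $\hat Y_{M+1}=Y$, computed by a full forward and backward pass at a cost of $O(L)$ units. Take independent $\varepsilon_m\sim\mathrm{Bernoulli}(2^{-m})$ and fresh estimates in every term, and set

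$$\hat Y=\hat Y_0+\sum_{m=1}^{M+1}2^m\varepsilon_m(\hat Y_m-\hat Y_{m-1}).$$

Only terms with $\varepsilon_m=1$ are computed, so the expected cost is $O(MC)$ units.

The mean telescopes to the exact $Y$, whether or not Assumption 3.2 holds. When it holds, each term of the sum has second moment at most $6V$. The variance is then at most $V+6(M+1)V$.

Replay-Multilevel averages $k$ independent copies for each of the $L$ tokens. All its random choices are independent of $\theta$, so they are made during the rollout and stored with the old scores they use. ∎

### A.4 Proof of Proposition 3.3

**A Cauchy estimate.** Suppose $\varphi(0)=0$, and $\varphi$ is holomorphic and bounded by $C$ on the complex ball $\|z\|<\varrho$. For unit vectors $z_1,\dots,z_m$, the coefficient of $t_1\cdots t_m$ in $\varphi(\sum_ut_uz_u)$ is $m!\,\varphi^{[m]}(z_1,\dots,z_m)$. Cauchy's inequality on the polydisc $|t_u|<\varrho/m$ bounds it by $C(m/\varrho)^m$. Since $m^m/m!\le e^m$, the map $\varphi$ is $(Ce/\varrho,\,e/\varrho)$-tame.

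**The building blocks.** Call a map *regular* at a real point if it is holomorphic and bounded by $B^{O(1)}$ on a complex ball of radius $B^{-O(1)}$ around that point. By the Schwarz lemma, such a map moves by at most $B^{O(1)}$ times the distance from the center. Hence a composition of boundedly many regular maps is regular.

RMSNorm, $h\mapsto h/\sqrt{h^\top h/d+\epsilon_0}$ on $\mathbb R^d$, is regular at every real $h$. To see this, let $\nu^2=|h|^2/d+\epsilon_0$. A complex perturbation of norm at most $\nu\sqrt d/4$ changes the radicand by at most $\frac9{16}\nu^2$, and the output then has norm at most $2\sqrt d$.

SiLU, $t\mapsto t/(1+e^{-t})$, is holomorphic and bounded by $|t|$ for $|\operatorname{Im}t|\le1$, because $\operatorname{Re}e^{-t}>0$ there. The remaining operations are sums, rotations and bilinear maps, applied at points of size $B^{O(1)}$.

Every head and the readout see hidden states only through RMSNorm. So scores, values and logits are regular at all hidden states. We measure logits in the maximum norm, so the vocabulary size does not enter.

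**Conclusion.** Choose $\varrho=B^{-O(1)}\le1$ so that scores and logits move by at most $1/8$. Then $|\beta_{ij}|\le1$. Also $|\alpha_{ij}|\le B^{O(1)}$, because $o_i$ is a convex combination of values.

If $\gamma_x$ denotes the change in logit $x$, then

$$\psi_i=\frac{-E}{1+E},\qquad E=\sum_{x\ne x^i}\pi_{\rm old}(x\mid y_i)\big(e^{\gamma_x-\gamma_{x^i}}-1\big),\qquad |E|\le\frac{1-p_i}2.$$

Thus $|\psi_i|\le1-p_i$, and the Cauchy estimate gives Assumption 3.1 with $\kappa=e/\varrho$.

The change in $g_{x^i}$ is $-\log(1+E)$, which is also holomorphic and bounded. Applying the Cauchy estimate with $m=1,2$, around $\theta$ and arbitrary hidden states, gives the smoothness part of Assumption 3.2. ∎

### A.5 Proof of Theorem 4.4

Both lower bounds use the vocabulary $\{0,1\}$, a prompt token at position $0$, and the following two layers. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $1/3$ and $1$ above $2/3$.

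**Broadcasting from the first mask.** The embedding of position $i$ holds a mask flag $\mu_i$, with $\mu_0=0$, and a payload $C_i$. Each layer writes to fresh coordinates that start at zero. Payload coordinates, and copies of them, are read through a fixed smooth compactly supported function that is the identity on $[-2,2]$. This keeps all values and derivatives bounded.

In layer 1, position $i\ge1$ attends to $j<i$, and position $0$ attends to itself. The score is $\chi(\mu_j)\log(3L)$ and the value is $\chi(\mu_j)$. The output $u_i$ is $0$ if no earlier position is masked, and at least $3/4$ otherwise. Hence $\phi_i=\chi(\mu_i)(1-\chi(u_i))$ is the indicator of the first masked position.

In layer 2, every position attends to all $L+1$ positions, with score $\phi_j\log L$ and value $2\phi_jC_j$. If $t$ is the first masked position, it receives weight exactly $1/2$, so the output is $Z_i=C_t$ at every $i$. If nothing is masked, the output is $0$.

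Every argument of $\chi$ is at distance at least $1/12$ from $[1/3,2/3]$. For $\|z\|<1/36$, the scores are therefore constant and the values are affine. So $\beta=0$, and $\alpha$ is linear with norm at most $6$.

**The family.** Take frozen payloads $C_1,\dots,C_L\in\{\pm1\}$ and $C_0=0$. There is one trainable scalar $\theta$, with $\theta_{\rm old}=0$, and the logits are $(0,\theta Z_i)$. The readout argument of Appendix A.4 applies on a ball of constant radius, so $K=O(1)$.

The rollout consists of fair bits, independent of the payloads, and

$$G=\sum_{t=1}^L(x^t-\tfrac12)\,C_t,\qquad \mathbb EG^2=I_\tau=L/4.$$

The answer to any call depends on at most one payload, namely that of the first masked position. We may give the estimator this payload directly.

Draw the payloads uniformly. Let $\mathcal F$ be the estimator's whole view, including its randomness. Given $\mathcal F$, at least $L-N$ payloads remain independent and uniform, so $\operatorname{Var}(G\mid\mathcal F)\ge(L-N)/4$. This proves item 1 on average over the family, and hence for some member.

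It also gives $\mathbb E\big[\mathbb E[G\mid\mathcal F]^2\big]\le N/4$. If $\tilde G$ is unbiased and has finite second moment, then

$$\frac L4=\mathbb E[\tilde GG]=\mathbb E\big[\tilde G\,\mathbb E[G\mid\mathcal F]\big]\le\sqrt{\mathbb E\tilde G^2\cdot N/4}.$$

Thus $\mathbb E\tilde G^2\ge(L/N)(L/4)$ on average, which proves item 2. ∎

### A.6 Proof of Theorem 4.5

The 3-Orthogonal Vectors problem gives three sets of $n$ binary vectors and asks whether some triple, one from each set, has zero coordinatewise product. We use the following consequence of randomized SETH (Williams, 2005; Vassilevska Williams, 2018). For every $\epsilon'>0$ there is a constant $c$ such that no bounded-error algorithm solves this problem in dimension $c\log n$ in time $O(n^{3-\epsilon'})$.

**The network.** Let $L=w^q$ and $d_0=\lceil\log^2L\rceil$. The trainable weights are a table of position payloads $(A_i,B_i,C_i)\in\mathbb R^{3d_0}$, with the maximum row norm. Take $\theta_{\rm old}=0$, and let $\Theta_L$ be the set of binary tables. The two layers of Appendix A.5 put $Z_i=C_t$ at every position during step $t$.

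Let $\gamma=2\log(4w)$. In layer 3, position $i$ attends to $j\in\{0,\dots,w\}$. Key $0$ has score $-\gamma/2$ and value $0$. Every other key has score $-\gamma\chi(\langle A_i\odot Z_i,B_j\rangle)$ and value $1$.

If some $j\in[w]$ makes $(A_i,B_j,C_t)$ orthogonal, the output is at least $1-e^{-\gamma/2}\ge3/4$. Otherwise it is at most $we^{-\gamma/2}=1/4$.

Now identify $[L]$ with $[w]^q$. In layer $3+s$, for $1\le s\le q$, each position in $[L]$ attends to the $w$ positions that agree with it outside digit $s$. Position $0$ attends to itself. If $e_j$ is the previous layer's output, the score is $\chi(e_j)\log(3w)$ and the value is $\chi(e_j)$. The output is at least $3/4$ if one of these bits is $1$, and is $0$ otherwise.

The logits are $(0,\chi(e_i))$, where $e_i$ is the last layer's output. So the second logit at step $t$ is $1$ if $C_t$ lies in an orthogonal triple with some $i\in[L]$ and $j\in[w]$, and is $0$ otherwise. At $\theta_{\rm old}$ it is always $1$.

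For every trajectory, $\rho_t=1$ in the first case. In the second case, $\rho_t$ is $(1+e^{-1})/2$ or $(1+e)/2$, and both differ from $1$ by more than $0.3$.

**Items 1 and 2.** At $\theta_{\rm old}$, every occurrence of $\chi$ is constant for $\|z\|<1/36$. Assumption 3.1 therefore holds with $\kappa=36$ and $\lambda_\ell=6$. Binary tables have $\|\Delta\|\le\sqrt{3d_0}$.

All values and all first and second derivatives are bounded by a polynomial in $d_0$ and $\log L$. The scores in layers 1 and 2 do not depend on $\theta$. The others move by at most $\gamma\le(2/q)\log L+3$, and $|\log\rho_t|\le1$.

**Item 3.** Suppose an algorithm exists, with $\epsilon\le1$ and preprocessing time $O(L^a)$ for some $a\ge1$. Given an instance of size $n$ and dimension $c\log n$, choose $w=\lceil n^{1/(aq)}\rceil$. Then $L=\Theta(n^{1/a})$, and $d_0\ge c\log n$ for large $n$. Pad the vectors with zeros to dimension $d_0$.

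Split the first and third sets into groups of size $L$, and the second into groups of size $w$, repeating vectors if needed. Each of the $O(n^3/(L^2w))$ triples of groups defines a table in $\Theta_L$, with unused entries zero. Ratios accurate to $0.1$ decide whether those groups contain an orthogonal triple.

The preprocessing does not depend on the table. Run it $O(\log n)$ times independently, restore each copy after use, and take a majority vote for each table. The total time is

$$\tilde O\Big(n+\frac{n^3}{L^2w}\cdot L^{2-\epsilon}w\Big)=\tilde O(n^{3-\epsilon/a}).$$

The exponent does not depend on $c$, which contradicts SETH.

**Extra layers.** Prepend $D_0$ layers in which each position attends only to itself and adds a copy of its payload. Each such layer doubles the payload and has $\lambda_\ell=3$. Binary tables scaled by $2^{-D_0}$ then produce the same predictions as before, so the reduction is unchanged. ∎
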